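\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}

\title{A sliding-interval proof of insensitivity\\ for a quantum network hub}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Entanglement Generation Switch shares a pool of measurement devices among pairs of quantum nodes and turns requests away when the pool is exhausted. Gauthier, Vasantam and Vardoyan showed that, when independent sessions arrive as Poisson processes, its blocking probabilities depend on the session durations only through their means. We give a short proof of this insensitivity theorem for arbitrary duration laws with finite mean. Draw each arrival as a time interval, and slide each refused interval backwards by its own length. Running the switch in reverse undoes this operation, so it is a volume-preserving bijection. It identifies the stationary state of the switch with a conditioned Poisson configuration, and the blocking formula follows. No balance equations, generators or phase-type approximations are used. The same map handles jump-over blocking when the periods of a session have independent durations and a blocked period is skipped, including the first one.
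\end{abstract}

\section{Introduction}

Users of a quantum network compete for the hardware that creates entanglement. In an Entanglement Generation Switch (EGS) \cite{RCP}, this hardware is a pool of Bell state analyzers at a central hub. Two nodes borrow an analyzer, make a series of attempts, and pause from time to time to calibrate. To size the pool, one needs to know how often a request finds it fully occupied.

Gauthier, Vasantam and Vardoyan \cite{GVV} answered this question with a loss model having Poisson arrivals and finitely many communication qubits per node. Their main theorem \cite[Theorem~3]{GVV} states that the blocking probabilities are determined by the traffic intensities of the flows, whatever the distributions of the attempt and calibration times. Their proof splits each period into exponential phases, solves the local balance equations, and sums the phases out. For general distributions it relies on an approximation and continuity argument.

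We prove the theorem by moving intervals. Picture every arrival, served or not, as the interval of time it would like to occupy. Without capacity limits, the intervals covering a time $t$ have independent Poisson counts, whose parameters involve only the mean lengths. With capacity limits, some intervals are refused. Slide each of these to the left until it ends where it used to begin (Figure~\ref{fig:slide}). The intervals that now cover $t$ are exactly the sessions in service at $t$. The slide can be undone by applying the admission rule from right to left, and an invertible piecewise translation preserves volume. Hence the Poisson counts survive, conditioned only on respecting the capacity limits.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.78cm,y=0.42cm]
\draw[dotted] (0,-3.8)--(0,2.4) node[above]{$0$};
\draw[dotted] (10,-3.8)--(10,2.4) node[above]{$t$};
\node[left] at (-3.3,1) {before};
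\draw[line width=2pt] (-1,1.7)--(2,1.7) (3,1.7)--(7,1.7) (8,1.7)--(11,1.7);
\draw[thick,dashed] (1,0.9)--(5,0.9) (6,0.9)--(10.5,0.9);
\fill (1,0.9) circle (2pt) (6,0.9) circle (2pt);
\node[left] at (-3.3,-2.5) {after};
\draw[line width=2pt] (-1,-2)--(2,-2) (3,-2)--(7,-2) (8,-2)--(11,-2);
\draw[thick,dashed] (-3,-2.8)--(1,-2.8) (1.5,-2.8)--(6,-2.8);
\fill (1,-2.8) circle (2pt) (6,-2.8) circle (2pt);
\end{tikzpicture}
\caption{A switch with one resource. Solid intervals are served, and dashed intervals are refused at the marked instants. Reading the lower picture from right to left produces the same refusals at the same instants.}
\label{fig:slide}
\end{figure}

Our contributions are as follows.
\begin{itemize}
\item[--] We derive the stationary distribution, blocking formula and insensitivity theorem of \cite{GVV} from this one bijection. We assume Poisson arrivals, independent sessions and finite mean session lengths. The length distributions need not have densities.
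\item[--] We apply the same bijection to jump-over blocking with independent period durations. We obtain an explicit blocking formula, common to first tries and retrials, with two traffic intensities per flow.
\end{itemize}
Insensitivity of loss networks is classical, and what we offer as new is the proof.

Section~\ref{sec:background} reviews earlier proofs. Sections~\ref{sec:system} and~\ref{sec:model} describe the switch and the model, and Section~\ref{sec:analysis} contains the analysis. Section~\ref{sec:num} evaluates an example and Section~\ref{sec:conclusion} concludes. The jump-over case is proved in Appendix~\ref{app:jump}.

\section{Background}\label{sec:background}

Sevastyanov \cite{Sev} proved that Erlang's loss formula holds for general holding times, and Tak\'acs \cite{Tak} gave another proof. Burman, Lehoczky and Lim \cite{BLL} established insensitivity for loss networks with fixed routes. Under strict reservation the EGS is such a network, with one link for the resource pool and one for each node. Bonald \cite{Bon} treated calls grouped into sessions, and \cite{GVV} builds on that analysis. Product forms under jump-over blocking are due to van Dijk \cite{vD}, among others.

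A widely used route to such results is to treat phase-type distributions first and then pass to a limit \cite{Kelly,Whitt}; see \cite{KFP} for a recent instance. The simplest rigorous direct proof that we know is Zachary's \cite{Zac}, which develops an idea of Pechinkin. It compares the network with a system of independent renewal processes over a time step $h$. It bounds the difference by $o(h)$, uniformly over a class of test functions, iterates the bound with the semigroup property, and finally approximates indicators by test functions. Our proof needs no comparison process, error estimate or approximation to obtain stationarity: it gives an exact identity on each window $[0,t]$. Zachary's theorem is more general than ours, since it allows state-dependent service speeds.

The symmetry that we exploit has a long history. Shanbhag and Tambouratzis \cite{ST} showed that the output of the Erlang system is Poisson when lost calls count as immediate departures. Oakes \cite{Oakes} proved that the stationary system is reversible; see also \cite[Chapter~3]{Kelly}. Viewing a queue as a measure-preserving map that is inverted by time reversal is familiar for the $M/M/1$ queue, as in Keane and O'Connell \cite{KO}, where measure preservation is deduced from stationarity and reversibility. We argue in the opposite order: the map visibly preserves volume, and stationarity is the consequence. We have not seen this argument for loss systems in the literature. The passage from stationarity to long-run averages is the standard coupling at empty times \cite[Chapter~2]{BB}.

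\section{System Description}\label{sec:system}

The hub has $C\ge1$ resources and serves nodes $n_1,\dots,n_K$. Node $n_k$ has $c_k\ge1$ communication qubits. A \emph{flow} $f$ consists of two nodes and a session type, and $\F$ is the finite set of flows. We write $n_k\in f$ when $n_k$ is one of the two nodes. A session holds one qubit at each of its nodes until it ends.

An arrival of flow $f$ becomes a \emph{request} if both nodes have a free qubit, and is discarded otherwise. A request is \emph{blocked} if all $C$ resources are busy. We consider the three service models of \cite{GVV}.
\begin{itemize}
\item[--] \emph{Single EPR pair, strict reservation.} A blocked request is lost. An admitted request holds a resource through a sequence of attempts and calibrations, which stops at the first success or after the last attempt.
\item[--] \emph{Multiple EPR pairs, strict reservation.} The rule is the same, except that a success does not stop the session.
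\item[--] \emph{Multiple EPR pairs, resource relinquishment.} A session alternates between active periods, which need a resource, and idle periods, which do not. It skips any active period for which it cannot obtain a resource, including the first.
\end{itemize}

\section{Model and Assumptions}\label{sec:model}

\begin{definition}[Record]
The \emph{record} $\sigma$ of an arrival specifies its flow and the finite list of periods, with their durations, that it would go through if it were never refused. Its \emph{length} $s(\sigma)$ is the sum of these durations.
\end{definition}

Flows generate arrivals as independent Poisson processes of rates $\nu^f>0$. Records are independent of one another and of the arrival times, and have a common law within each flow. The length $S^f\ge0$ of a flow-$f$ record has finite mean, and the \emph{traffic intensity} of the flow is
\[
\rho^f=\nu^f\,\E S^f,\qquad\text{with}\quad \rho=\sum_{f\in\F}\rho^f .
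\]
For the strict models we assume nothing else. In particular, durations and outcomes within one record may be dependent.

The pairs $(u,\sigma)$ of arrival time and record form a marked Poisson process $\Pi$, which we take on the whole time axis. The \emph{state} $X(t)$ is the collection of sessions in progress, each described by its record and its current position in that record. Let $\bq(t)=(q_f(t))_{f\in\F}$ count these sessions by flow. Under strict reservation, a collection is \emph{admissible} if its count vector lies in
\[
\Q=\Big\{\bq\in\mathbb Z_+^{\F}:\ |\bq|\le C,\quad \sum_{f:\,n_k\in f}q_f\le c_k\ \text{ for all }k\Big\},
\qquad |\bq|=\sum_f q_f .
\]
An arrival is served exactly when adding it leaves the collection admissible. Otherwise we call it \emph{refused}, whether it was discarded or blocked. Initial states are admissible and independent of later arrivals.

\begin{definition}[Offered sessions]
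The sessions \emph{offered} at time $t$ are those that would be in progress if nothing were refused:
\[
Y(t)=\{(\sigma,\,t-u):\ (u,\sigma)\in\Pi,\ u\le t<u+s(\sigma)\}.
\]
\end{definition}

The law of $Y(t)$ does not depend on $t$. For a given record, the arrival times that contribute to $Y(t)$ fill an interval of length $s(\sigma)$. Therefore
\begin{equation}\label{eq:poisson}
\text{the flow counts of $Y(t)$ are independent Poisson variables with means $\rho^f$.}
\end{equation}

We use three standard facts. First, a Poisson process of finite total intensity consists of a Poisson number of i.i.d.\ points \cite{Kingman}. Second, $\Pi$ is ergodic under time shifts, because its restrictions to consecutive unit intervals are i.i.d. By Birkhoff's theorem, the time average of a bounded function of the shifted process thus converges almost surely to its mean. Third, Poisson arrivals see time averages (PASTA) \cite{Wolff}. Precisely, let $U$ be a bounded left-continuous process with right limits, and suppose that at each time the future increments of a Poisson process are independent of the past of both processes. If the time average of $U$ converges almost surely, then its average over the Poisson epochs has the same almost sure limit.

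\section{Analysis}\label{sec:analysis}

\subsection{Single EPR Pair Generation with Strict Resource Reservation}\label{sec:single}

We begin with a deterministic statement. Fix $t>0$ and records $\sigma_1,\dots,\sigma_n$ of lengths $s_j>0$. Place the $j$th on the interval $(u_j,u_j+s_j)$. All $n$ intervals meet $[0,t]$ exactly when $u=(u_1,\dots,u_n)$ lies in the box
\[
B=\prod_{j=1}^n(-s_j,\,t).
\]
To exclude ties, let $\Gamma$ be the countable additive group generated by $t$ and the $s_j$. Remove from $B$ the null set on which some $u_j$, or some $u_j-u_k$ with $j\neq k$, belongs to $\Gamma$. Translations by elements of $\Gamma^n$ respect this removal.

For $r\in\{0,t\}$, let $Y_r(u)$ be the collection of sessions whose intervals contain $r$, with their positions $r-u_j$. Let $B_r$ be the set of $u\in B$ for which $Y_r(u)$ is admissible. For $u\in B_0$, start the switch in state $Y_0(u)$ and present the other intervals at their left ends. Let $X_t(u)$ be the resulting state at time $t$.

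\begin{lemma}\label{lem:slide}
There is a volume-preserving bijection $\Phi:B_0\to B_t$ with $Y_t(\Phi u)=X_t(u)$.
\end{lemma}

\begin{proof}
Put
\[
(\Phi u)_j=\begin{cases}u_j-s_j,&\text{if arrival $j$ is refused,}\\ u_j,&\text{otherwise.}\end{cases}
\]
A slid interval ends at its old arrival time, which lies in $(0,t)$. So it still meets $[0,t]$, but it does not contain $t$. The intervals of $\Phi u$ that contain $t$ are therefore those in service at $t$. This gives $Y_t(\Phi u)=X_t(u)$ and $\Phi u\in B_t$.

Let $\Psi:B_t\to B_0$ be the mirror image of $\Phi$. It starts at time $t$ with the intervals containing $t$ in service and lets time decrease. Every other interval applies at its right end and, if admitted, stays until its left end. Refused intervals are then slid to the right by their lengths.

We claim that the backward run on $\Phi u$ retraces the forward run on $u$. They have the same intervals in service at $t$. Suppose that they agree just to the right of a time $r$ at which something happens. There are three cases.
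\begin{itemize}
\item[--] If $r$ is the left end of a served interval, the backward run releases it.
\item[--] If $r$ is the right end of a served interval, the backward run admits it. Indeed, the result is the set that the forward run had in service just before $r$, and that set is admissible.
\item[--] If $r$ is the right end of a slid interval, the forward run refused that interval at $r$. The backward run has the same set in service, so it refuses it too.
\end{itemize}
In each case the runs agree just to the left of $r$, which proves the claim. Thus $\Psi$ slides back exactly the intervals that $\Phi$ moved, and $\Psi\Phi$ is the identity. By symmetry, so is $\Phi\Psi$.

Finally, split $B_0$ into at most $2^n$ Borel pieces according to which arrivals are refused. On each piece $\Phi$ is a translation, and the images partition $B_t$. Hence $\Phi$ preserves volume.
\end{proof}

\begin{theorem}\label{thm:stationary}
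Under strict reservation and the assumptions of Section~\ref{sec:model}, the law of $Y(0)$ conditioned to be admissible is stationary for the switch. Under this law the count vector has distribution
\begin{equation}\label{eq:pi}
\pi(\bq)=\frac{w(\bq)}{\sum_{\bq'\in\Q}w(\bq')},\qquad
w(\bq)=\prod_{f\in\F}\frac{(\rho^f)^{q_f}}{q_f!},\qquad \bq\in\Q .
\end{equation}
From any initial state, $\Prob(\bq(t)=\bq)$ tends to $\pi(\bq)$, and so, almost surely, does the fraction of $[0,t]$ spent with count vector $\bq$.
\end{theorem}

\begin{proof}
Ignore records of length zero, which never change the state. The points of $\Pi$ with $-s(\sigma)<u<t$ have finite total intensity $\rho+t\sum_f\nu^f$. List them in random order. Given their number and their records, the vector of arrival times is uniform on $B$.

When $Y(0)$ is admissible, start the switch from $X(0)=Y(0)$. Applying Lemma~\ref{lem:slide} and averaging over the records gives, for every measurable set $A$ of admissible states,
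\[
\Prob\big(Y(0)\text{ admissible},\ X(t)\in A\big)=\Prob\big(Y(t)\in A\big)=\Prob\big(Y(0)\in A\big).
\]
Divide by $\Prob(Y(0)\text{ admissible})\ge e^{-\rho}$. This conditioning does not affect arrivals after time $0$, so stationarity follows. Formula \eqref{eq:pi} is \eqref{eq:poisson} conditioned on $\Q$.

For convergence, call a time $r$ \emph{quiet} if $Y(r)$ is empty. This has probability $e^{-\rho}>0$, so by ergodicity the quiet times are almost surely unbounded in both directions. Any run of the switch is empty at every quiet time after its initial sessions have ended. Let $X^*(t)$ be the state of a switch started empty at a quiet time before $t$; the choice of that time does not matter. Then $X^*$ is a function of $\Pi$ that commutes with shifts, so it is stationary and ergodic. Every run driven by $\Pi$ eventually coincides with $X^*$. This includes a run started from the stationary law, so $X^*(t)$ has that law. Both limits hold for $X^*$, and hence for every run.
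\end{proof}

Let $\Q'(f)$ be the set of $\bq\in\Q$ in which both nodes of $f$ have a free qubit.\footnote{The display defining this set in \cite[Theorem~2]{GVV} does not repeat the constraint $|\bq|\le C$. The proof there sums stationary probabilities, which vanish outside $\Q$, so the intended set is the one used here.} It contains $\mathbf 0$, so $\pi(\Q'(f))>0$.

\begin{theorem}\label{thm:blocking}
Under the assumptions of Theorem~\ref{thm:stationary}, the long-run fraction of flow-$f$ requests that are blocked is almost surely
\begin{equation}\label{eq:blocking}
\overline\pi_f(C)=\pi\big(|\bq|=C\ \big|\ \bq\in\Q'(f)\big)
=\frac{\sum_{\bq\in\Q'(f),\,|\bq|=C}w(\bq)}{\sum_{\bq\in\Q'(f)}w(\bq)} .
\end{equation}
\end{theorem}

\begin{proof}
Apply PASTA to indicators of $\bq(t-)$, whose time averages are given by Theorem~\ref{thm:stationary}. Flow $f$ makes requests at long-run rate $\nu^f\pi(\Q'(f))$, and blocked requests at rate $\nu^f\pi(\Q'(f)\cap\{|\bq|=C\})$. Take the ratio.
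\end{proof}

Summing these two rates over the flows gives the overall blocking probability.

\begin{corollary}
Under the same assumptions, the long-run fraction of all requests that are blocked is almost surely
\[
\overline\pi(C)=\frac{\sum_f\nu^f\pi(\Q'(f))\,\overline\pi_f(C)}{\sum_f\nu^f\pi(\Q'(f))}.
\]
\end{corollary}

We can now state the main theorem of \cite{GVV}.

\begin{theorem}[Insensitivity]\label{thm:insensitivity}
Consider single EPR pair generation with strict reservation, Poisson arrivals, and independent sessions of finite mean length. The blocking probabilities $\overline\pi_f(C)$ depend on the traffic only through the intensities $(\rho^g)_{g\in\F}$.

In particular, suppose that flow $f$ has $M^f$ planned periods, and that the pairs (duration, outcome) of different periods are independent. Let period $i$ have mean duration $m_i^f$ and success probability $P_i^f$, with $P_i^f=0$ for a calibration. Then
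\begin{equation}\label{eq:rho}
\rho^f=\nu^f\sum_{i=1}^{M^f}m_i^f\prod_{l<i}(1-P_l^f).
\end{equation}
Thus, for fixed arrival rates and success probabilities, only the means of the attempt and calibration durations matter.
\end{theorem}

\begin{proof}
The first statement is read off from \eqref{eq:blocking}. Period $i$ is reached with probability $\prod_{l<i}(1-P^f_l)$, independently of its own duration. Summing over $i$ gives $\E S^f$, and hence \eqref{eq:rho}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:stationary} also contains the phase-level distribution of \cite[Theorem~1]{GVV}. Let the record list the exponential phases that a session visits. Suppose phase $i$ of flow $f$ is reached with probability $\tilde p_i^f$ and has rate $\mu_i^f$. As in \eqref{eq:poisson}, the phase counts of $Y(0)$ are independent and Poisson, with means $\rho_i^f=\nu^f\tilde p_i^f/\mu_i^f$. Conditioning gives a law proportional to $\prod_{f,i}(\rho_i^f)^{x_i^f}/x_i^f!$ on the admissible phase counts.
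\end{remark}

\subsection{Multiple EPR Pair Generation with Strict Resource Reservation}

This model differs from the previous one only in the law of the records, which was arbitrary in Theorems~\ref{thm:stationary} and~\ref{thm:blocking}. Formula \eqref{eq:blocking} therefore holds with $\rho^f=\nu^f\sum_i m_i^f$, and it is again insensitive.

\subsection{Multiple EPR Pair Generation with Resource Relinquishment}

A batch of consecutive attempts is run or skipped as a whole, so we treat it as one active period. A session of flow $f$ then has periods $1,\dots,M^f$, alternately active and idle, beginning and ending with an active one. Here we assume that their durations are independent, with means $0<m_i^f<\infty$. As in the definition of this service model in \cite[Section~4]{GVV}, a request blocked on arrival proceeds to its first idle period, if it has one.

Let $x_i^f$ count the flow-$f$ sessions in period $i$. Let $a_f$ and $b_f$ be the sums of these counts over the active and the idle periods of $f$. The admissible set is now
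\[
\mathcal S=\Big\{\bx:\ |\mathbf a|\le C,\quad \sum_{f:\,n_k\in f}(a_f+b_f)\le c_k\ \text{ for all }k\Big\}.
\]
An idle session holds qubits but no resource, so each flow has two intensities,
\[
\alpha^f=\nu^f\sum_{i\text{ active}}m_i^f,\qquad \beta^f=\nu^f\sum_{i\text{ idle}}m_i^f .
\]
Let $\mathcal H(f)$ be the set of pairs $(\mathbf a,\mathbf b)$ that obey the constraints of $\mathcal S$ and leave a free qubit at both nodes of $f$.

\begin{theorem}\label{thm:jump}
With Poisson arrivals, independent sessions and the assumptions just stated, the limiting distribution of $\bx(t)$ from any initial state is
\begin{equation}\label{eq:pijump}
\pi(\bx)\ \propto\ \prod_{f,i}\frac{(\nu^fm_i^f)^{x_i^f}}{x_i^f!},\qquad \bx\in\mathcal S .
\end{equation}
For each active period of flow $f$, first or later, the long-run fraction of flow-$f$ requests that skip it is almost surely
\begin{equation}\label{eq:blockjump}
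\frac{\sum_{(\mathbf a,\mathbf b)\in\mathcal H(f),\,|\mathbf a|=C}W(\mathbf a,\mathbf b)}
{\sum_{(\mathbf a,\mathbf b)\in\mathcal H(f)}W(\mathbf a,\mathbf b)},
\qquad
W(\mathbf a,\mathbf b)=\prod_{g\in\F}\frac{(\alpha^g)^{a_g}}{a_g!}\,\frac{(\beta^g)^{b_g}}{b_g!}.
\end{equation}
In particular, this fraction depends on the period durations only through their means.
\end{theorem}

The proof, in Appendix~\ref{app:jump}, slides each session back by the total length of the periods it skips.

\section{Numerical Evaluation}\label{sec:num}

The formulas can be evaluated by hand for the baseline configuration of \cite{GVV}. It has eight nodes with one qubit each, one resource, and $28$ identical flows. When the nodes of $f$ are free, the sessions in progress form a matching on the other six nodes. The numbers of such matchings with $0,1,2,3$ edges are $1,15,45,15$. With $G(z)=1+15z+45z^2+15z^3$, formulas \eqref{eq:blocking} and \eqref{eq:blockjump} become
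\[
\frac{15\rho^f}{1+15\rho^f}
\qquad\text{and}\qquad
\frac{\alpha^f G'(\beta^f)}{G(\beta^f)+\alpha^f G'(\beta^f)} .
\]
Take $1000$ attempts of mean $115.072\,\mu$s, nine pauses of mean $1$\,ms, and one arrival per second per flow. With multiple EPR pair generation, the blocking probability is about $0.650$ under strict reservation and $0.615$ under relinquishment. This ordering agrees with the high-load simulations reported in \cite{GVV}.

\section{Conclusion and Future Work}\label{sec:conclusion}

With Poisson arrivals and independent sessions, the insensitivity of the EGS follows from a rearrangement of intervals. The durations stay fixed throughout the rearrangement, and their distribution matters only when we count the offered sessions that cover one instant. The argument uses the facts that admission depends only on whether the resulting collection is admissible, and that sessions advance at unit speed. It would be interesting to find an equally simple map for processor-sharing networks, where the speeds depend on the state.

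\appendix
\section{Proof of Insensitivity with Jump-Over Blocking}\label{app:jump}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Let $\be_i^f$ be the unit vector for period $i$ of flow $f$. Say that this period \emph{fits} a count vector $\by$ if $\by+\be_i^f\in\mathcal S$. The service model can be stated as one rule. On arrival, and at the end of each period, a session enters its first remaining period that fits the counts of the \emph{other} sessions, and it leaves if there is none. An arrival without qubits thus skips its whole record. We count skipped periods as elapsed when measuring a session's position. Ties among initial sessions may be broken arbitrarily.

\medskip\noindent\emph{The bijection.}
We show that Lemma~\ref{lem:slide} holds for this rule, for arbitrary lists of periods. Delete periods of duration zero, which do not affect the path of the state. Add all period durations to the generators of $\Gamma$. Every transition of session $j$ occurs at a time in $u_j+\Gamma$, so no two sessions move at once, and none moves at $0$ or $t$.

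Let $d_j$ be the total duration of the periods that session $j$ skips during $(0,t)$, and put
\[
v_j=(\Phi u)_j=u_j-d_j .
\]
If the session is present at $t$, its position is $t-u_j+d_j=t-v_j$. If it leaves at a time $r\in(0,t)$, then $r-u_j+d_j=s_j$, so its slid interval ends at $v_j+s_j=r$. Hence $Y_t(v)=X_t(u)$ and $v\in B_t$.

The mirror map $\Psi$ applies the same rule with time decreasing and each record read from its end. We check that the backward run on $v$ retraces the forward run on $u$. They agree at $t$, and between transitions all positions move at unit speed. Suppose that they agree just to the right of a time $r$ at which, in the forward run, a session passes from period $i$ to period $i'>i$. Here $i=0$ stands for arrival, and an $i'$ beyond the last period stands for departure.

Let $\by$ count the other sessions at $r$. No period strictly between $i$ and $i'$ fits $\by$. If $i\ge1$, then period $i$ does fit $\by$, because the state just before $r$ was admissible. In the backward run, the session finishes period $i'$ at time $r$, or arrives at $r$ if $i'$ stands for departure. It skips the same periods and enters period $i$ from its end, or leaves if $i=0$. So the runs agree just to the left of $r$.

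Both runs therefore skip the same periods, and $\Psi\Phi$ is the identity. The same argument for the reversed records shows that $\Phi\Psi$ is the identity. On each of the finitely many Borel sets on which the skipped periods are fixed, $\Phi$ is a translation. So it preserves volume.

\medskip\noindent\emph{The limiting distribution.}
A session arriving at $u$ still leaves no later than $u+s(\sigma)$. The proof of Theorem~\ref{thm:stationary} therefore applies word for word. The period counts of $Y(0)$ are independent and Poisson with means $\nu^fm_i^f$. This proves \eqref{eq:pijump}, both as a limiting distribution and as an almost sure limit of time averages.

\medskip\noindent\emph{The blocking probability.}
Fix an active period $i$ of flow $f$, and write $m=m_i^f$ and $\be=\be_i^f$. By \eqref{eq:pijump}, $x_i^f\pi(\bx)=\nu^fm\,\pi(\bx-\be)$ whenever $\bx\in\mathcal S$ and $x_i^f\geq1$. Summing over $\bx$ gives
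\[
\E_\pi x_i^f=\nu^fm\,\pi\{\bx:\bx+\be\in\mathcal S\}>0 .
\]
We turn this into a rate by the usual argument for Little's law. Let $A(t)$ count the sessions that arrive after time $0$ and start this period by time $t$. By independence, each duration of the period may be drawn at the moment it starts. The successive durations $T_1,T_2,\dots$ are then i.i.d.\ with mean $m$. At most $C$ of them are unfinished at time $t$, so
\[
\Big|\int_0^t x_i^f(r)\,dr-\sum_{l\le A(t)}T_l\Big|\le C\max_{l\le A(t)}T_l+O(1),
\]
where the last term accounts for the initial sessions. The integral is asymptotic to $t\,\E_\pi x_i^f$, so $A(t)\to\infty$. The strong law of large numbers gives $\sum_{l\le n}T_l/n\to m$ and $\max_{l\le n}T_l/n\to0$. Hence, almost surely,
\[
A(t)/t\ \longrightarrow\ \nu^f\pi\{\bx+\be\in\mathcal S\}
=\nu^f\pi\big\{(\mathbf a,\mathbf b)\in\mathcal H(f),\ |\mathbf a|<C\big\}.
\]
By PASTA, flow $f$ makes requests at rate $\nu^f\pi\{(\mathbf a,\mathbf b)\in\mathcal H(f)\}$. Apart from the boundedly many sessions still in progress, each request has either started period $i$ or skipped it. The fraction that skip it therefore tends to
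\[
\pi\big(|\mathbf a|=C\ \big|\ (\mathbf a,\mathbf b)\in\mathcal H(f)\big).
\]
Finally, in $Y(0)$ the counts $a_g$ and $b_g$ are independent and Poisson with means $\alpha^g$ and $\beta^g$. So this conditional probability equals \eqref{eq:blockjump}.
\end{proof}

\end{document}
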